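# A Short Proof of Global Convergence for OSGM-Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** OSGM-Best, due to Chu, Gao, Ye and Udell [1], is a heavy-ball method that learns its matrix stepsize and momentum as it runs. We derive its global convergence theorem from one inequality, which compares the lookahead point directly with the benchmark. The theorem in [1] is proved for the online stepsize $1/(4L)$ but stated for $1/(2L)$. For $1/(4L)$, our proof gives all the stated bounds with the stated constants. For $1/(2L)$, we prove them under the default initialization and show that they are false for arbitrary initializations.

## 1 Introduction

Consider minimizing an $L$-smooth convex function $f:\mathbb R^n\to\mathbb R$ by the heavy-ball iteration

$$x^{k+1}=x^k-P_k\nabla f(x^k)+\beta_k(x^k-x^{k-1}),$$

with $P_k\in\mathbb R^{n\times n}$ and $\beta_k\in\mathbb R$. Online scaled gradient methods (OSGM) [2, 3] tune such parameters by gradient steps on a feedback function. A feedback for the heavy-ball method was introduced in [4], using the potential of [5]. OSGM-Best combines it with the lookahead step of [3]. Its convergence theorem [1, Theorem 2.3] says that the method competes with every fixed benchmark $(\hat P,\hat\beta)$ along its own trajectory.

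The proof in [1] passes through the point proposed by $(P_k,\beta_k)$. A regret bound compares the proposal with the benchmark, and a progress lemma compares the lookahead point with the proposal. Three further results supply the analytic properties of the feedback, the descent of the potential, and a reduction to function values with four cases. We know of no other proof. The later extensions of OSGM [6, 7] are also built on regret bounds.

Our proof never evaluates the potential at the proposal. The potential is strongly convex as a function of the displacement, and we apply this fact once, *at the lookahead point*. For $L=1$, the result is

$$\text{potential at lookahead}-\text{potential at benchmark}\le\tfrac14\big(2\langle r,e\rangle+\|r\|^2\big),$$

where $r$ is the lookahead correction and $e$ is the difference of the two points. Up to normalization, the parameter update reduces the squared distance to the benchmark by at least the expression in parentheses. Summing over the iterations then gives the theorem.

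Expanding a squared distance in this way is classical [8, 9]. The conversion of progress into rates, by reciprocals and by the AM–GM inequality, follows [1–4].

### 1.1 Contributions

**A direct proof.** One short lemma and a summation replace the five auxiliary results of [1]. We need no regret bound for the proposals, no convexity or smoothness of the feedback, and no case analysis on the terms of the potential. The argument also reaches the initialization penalty $L/4$ stated in [1], where the original proof gives $2L$.

**The two online stepsizes.** The statement of [1, Theorem 2.3] sets $\eta=1/(2L)$, while its proof requires $\eta\le 1/(4L)$ and takes $\eta=1/(4L)$. Our main theorem uses the latter value. We show that a correction is necessary: with $\eta=1/(2L)$, the stated bounds hold for the default initialization but fail in general.

### 1.2 Notations

Vectors carry the Euclidean norm. As in [1], a parameter pair $\theta=(P,\beta)$ has squared norm $\|\theta\|^2=\|P\|_F^2+\beta^2/L^2$. The default pair is $\bar\theta=(\frac1{4L}I,\frac12)$. We assume that $f$ attains its minimum $f^\star$ on a set $\mathcal X^\star$, and put

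$$\Delta=\sup_{f(x)\le f(x^1)}\operatorname{dist}(x,\mathcal X^\star),\qquad V=\min\Big\{\frac{f(x^1)-f^\star}{4\Delta^2},\ \frac L2\Big\}.$$

Bounds involving $V$ are vacuous if $\Delta=\infty$, so for these we take $\Delta$ finite. Besides the quadratic upper bound for smooth functions, we use two textbook facts [10, Section 2.1]. A convex $L$-smooth function satisfies

$$\|\nabla f(y)-\nabla f(x)\|^2\le L\langle\nabla f(y)-\nabla f(x),\,y-x\rangle. \tag{1}$$

If it is also $\mu$-strongly convex, then $\kappa=L/\mu\ge1$ and $\|\nabla f(x)\|^2\ge2\mu[f(x)-f^\star]$.

**Structure of the paper.** Section 2 presents the algorithm and the main theorem, whose proof is completed in Appendix A. Section 3 and Appendix B treat $\eta=1/(2L)$ and are not needed for that proof.

## 2 Global convergence of OSGM-Best

### 2.1 Heavy-ball feedback and the algorithm

A state is a pair $z=(x,x_-)$. With the choices $\omega=3L$ and $\tau=16L^2$ of [1], the potential, normalization and feedback are

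$$\varphi(z)=f(x)-f^\star+\tfrac{3L}2\|x-x_-\|^2,\qquad D(z)=\|\nabla f(x)\|^2+8L^2\|x-x_-\|^2,$$

$$h_z(P,\beta)=\frac{\varphi\big(x-P\nabla f(x)+\beta(x-x_-),\,x\big)-\varphi(z)}{D(z)}.$$

> **Algorithm 1: OSGM-Best [1].**
> **Input:** $z^1=(x^1,x^1)$, $\theta_1=(P_1,\beta_1)$, $\eta>0$.
> For $k=1,2,\dots$, with $z^k=(x^k,x^k_-)$ and $\theta_k=(P_k,\beta_k)$:
>
> 1. *Proposal:* $x^{k+1/2}=x^k-P_k\nabla f(x^k)+\beta_k(x^k-x^k_-)$.
> 2. *Lookahead:* $x^k_{\rm look}=x^{k+1/2}-\frac1{4L}\big[\nabla f(x^{k+1/2})+3L(x^{k+1/2}-x^k)\big]$.
> 3. *Monotone action:* take any $z^{k+1}$ with $\varphi(z^{k+1})\le\min\{\varphi(x^k_{\rm look},x^k),\varphi(z^k)\}$.
> 4. *Update:* $P_{k+1}=P_k-\eta\nabla_Ph_{z^k}(\theta_k)$ and $\beta_{k+1}=\beta_k-L^2\eta\nabla_\beta h_{z^k}(\theta_k)$.

The *null step* implements line 3 by keeping the better of the two states. If $D(z^k)=0$, then $x^k$ is optimal and the method stops. We consider $K$ iterations with $D(z^k)>0$, and write

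$$\varphi_k=\varphi(z^k),\qquad p_k=\frac{\varphi_k-\varphi_{k+1}}{D(z^k)}\ge0.$$

We call $p_k$ the progress. Note that $\varphi_1=f(x^1)-f^\star$ and $\varphi_k\ge f(x^k)-f^\star$.

### 2.2 Feedback and progress

Replacing $(f,P,\eta)$ by $(f/L,LP,L\eta)$ preserves the iterates and all bounds in our theorems. **Outside the theorem statements, we therefore take $L=1$.**

Fix $k$ and abbreviate $x=x^k$, $g=\nabla f(x)$, $m=x-x^k_-$ and $D=\|g\|^2+8\|m\|^2$. Define

$$F(u)=f(x+u)-f^\star+\tfrac32\|u\|^2,\qquad A(P,\beta)=-Pg+\beta m.$$

Then $F$ is $3$-strongly convex and $h_{z^k}(\theta)=[F(A\theta)-\varphi_k]/D$. One iteration reads

$$d=A\theta_k,\quad r=\tfrac14\nabla F(d),\quad d^+=d-r,\quad \varphi_{k+1}\le F(d^+),\quad \theta_{k+1}=\theta_k-\tfrac{4\eta}DA^*r. \tag{2}$$

The adjoint is $A^*r=(-rg^\top,\langle r,m\rangle)$, so

$$\|A^*r\|^2\le(\|g\|^2+\|m\|^2)\|r\|^2\le D\|r\|^2. \tag{3}$$

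For $\eta=\frac14$, the parameter update is a damped Kaczmarz step [8] for the equation $A\theta=d^+$. In other words, it fits the proposal to the lookahead point. This suggests making the comparison with the benchmark at $d^+$.

**Lemma 2.1 (Feedback and progress).** *Let $\eta=\frac14$. For any $\hat\theta$, the quantities $R_k=\|\theta_k-\hat\theta\|^2$ satisfy*

$$p_k\ge-h_{z^k}(\hat\theta)-\tfrac14(R_k-R_{k+1}).$$

### 2.3 Convergence analysis

Summing Lemma 2.1 gives the four bounds of [1, Theorem 2.3].

**Theorem 2.1 (Global convergence).** *Let $f$ be convex and $L$-smooth, and run Algorithm 1 with $\eta=\frac1{4L}$ from any $\theta_1$. For any benchmark $\hat\theta\in\mathbb R^{n\times n}\times\mathbb R$, put*

$$S=\max\Big\{\sum_{k=1}^K-h_{z^k}(\hat\theta)-\frac L4\|\theta_1-\hat\theta\|^2,\ 0\Big\}.$$

*Then*

$$f(x^{K+1})-f^\star\le\frac{f(x^1)-f^\star}{1+VS}\qquad\text{(convex)},$$

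$$f(x^{K+1})-f^\star\le[f(x^1)-f^\star]\Big(1-\frac{\mu S}K\Big)^K\qquad(\mu\text{-strongly convex}).$$

*If $\theta_1=\bar\theta$, the gap is at most $\frac{8L}{KV}[f(x^1)-f^\star]$ in the convex case and at most $[f(x^1)-f^\star](1-\frac1{8\kappa})^K$ in the strongly convex case.*

*Remark 1.* The proof has a factor of two to spare. The theorem remains true with $2V$ and $2\mu$ in place of $V$ and $\mu$, so the last rate improves to $(1-\frac1{4\kappa})^K$.

## 3 OSGM-Best with the larger online stepsize

For $\eta=1/(2L)$ and $m=0$, the update in (2) is a reflection across $\{\theta:A\theta=d^+\}$. The method still converges, with the initialization penalty measured from $\bar\theta$.

**Theorem 3.1 (Convergence).** *For $\eta=\frac1{2L}$, Theorem 2.1 holds with the penalty $\frac L4\|\theta_1-\hat\theta\|^2$ replaced by $\frac L2\|\theta_1-\bar\theta\|^2$. If $\theta_1=\bar\theta$, all four bounds of Theorem 2.1 hold unchanged, for every benchmark.*

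For other initializations, the original penalty cannot be kept. A fixed number of reflections can build up an oscillation that stalls the method for arbitrarily long.

**Theorem 3.2 (Failure for arbitrary initialization).** *Let $L=1$ and $\eta=\frac12$, and let $M\ge0$ be any constant. There are a $1$-smooth, $\frac13$-strongly convex $f$ and choices of $x^1,\theta_1,\hat\theta,K$ for which Algorithm 1 with the null step violates both benchmark bounds of Theorem 2.1, with $S$ defined using the penalty $M\|\theta_1-\hat\theta\|^2$.*

The case $M=\frac14$ refutes the literal statement of [1, Theorem 2.3].

## 4 Conclusions

The global convergence of OSGM-Best follows from strong convexity of the potential at the lookahead point and the expansion of one squared distance. With $\eta=1/(4L)$, this gives every bound stated in [1, Theorem 2.3]. With $\eta=1/(2L)$, the explicit rates survive, while the benchmark bounds for general initializations need a different penalty.

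## Appendix A. Proof of results in Section 2

### A.1 Proof of Lemma 2.1

Let $e=d^+-A\hat\theta$, so that $A(\theta_k-\hat\theta)=r+e$. By (2) and (3),

$$D(R_k-R_{k+1})=2\langle r,r+e\rangle-\tfrac1D\|A^*r\|^2\ge2\langle r,e\rangle+\|r\|^2.$$

Let $q=\nabla f(x+d)-\nabla f(x+d^+)$. Then $\nabla F(d^+)=\nabla F(d)-3r-q=r-q$. Inequality (1) says $\|q\|^2\le\langle q,r\rangle$, that is, $\|\frac r2-q\|\le\frac12\|r\|$. Strong convexity of $F$ gives

$$\begin{aligned}
F(d^+)-F(A\hat\theta)&\le\langle r-q,e\rangle-\tfrac32\|e\|^2\\
&\le\tfrac12\langle r,e\rangle+\tfrac12\|r\|\|e\|-\tfrac32\|e\|^2\\
&\le\tfrac12\langle r,e\rangle+\tfrac14\|r\|^2\ \le\ \tfrac D4(R_k-R_{k+1}).
\end{aligned}$$

Since $Dp_k\ge\varphi_k-F(d^+)$ and $Dh_{z^k}(\hat\theta)=F(A\hat\theta)-\varphi_k$, the lemma follows. ∎

### A.2 Proof of Theorem 2.1

Summing Lemma 2.1 and using $p_k\ge0$ gives $\sum_{k=1}^Kp_k\ge S$. We need only the weaker bound

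$$2\sum_{k=1}^Kp_k\ge S. \tag{4}$$

Write $\varphi_k=a+b$ with $a=f(x^k)-f^\star$ and $b=\frac32\|m\|^2$. Then $D\ge\|g\|^2+2b$ and $0<\varphi_k\le\varphi_1$.

**Convex $f$.** We may assume $\varphi_{K+1}>0$. Since $a\le\varphi_1$, the point $x^k$ lies within $\Delta$ of $\mathcal X^\star$, so convexity gives $a\le\Delta\|g\|$. Also $b\le\varphi_1$. Hence

$$D\ge\frac{a^2}{\Delta^2}+\frac{2b^2}{\varphi_1}\ge\frac{4V}{\varphi_1}(a^2+b^2)\ge\frac{2V}{\varphi_1}\varphi_k^2,
\qquad\text{so}\qquad
\frac{\varphi_1}{\varphi_{k+1}}-\frac{\varphi_1}{\varphi_k}=\frac{\varphi_1Dp_k}{\varphi_k\varphi_{k+1}}\ge2Vp_k.$$

Summing and applying (4) gives $\varphi_1/\varphi_{K+1}\ge1+VS$.

**Strongly convex $f$.** Here $D\ge2\mu a+2b\ge2\mu\varphi_k$, so $0\le\varphi_{k+1}/\varphi_k\le1-2\mu p_k$. The AM–GM inequality and (4) give $\varphi_{K+1}/\varphi_1\le(1-\mu S/K)^K$.

**Default initialization.** Smoothness gives $F(u)\le F(0)+\langle g,u\rangle+2\|u\|^2$. Since $\varphi_k=F(0)+\frac32\|m\|^2$, completing the square yields

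$$\varphi_k-F(u)\ge\tfrac18D+\tfrac12\|m\|^2-2\|u+\tfrac14g\|^2. \tag{5}$$

At $u=A\bar\theta=-\frac14g+\frac12m$, this says $-h_{z^k}(\bar\theta)\ge\frac18$. Taking $\hat\theta=\theta_1=\bar\theta$ gives $S\ge K/8$, and the two explicit rates follow. ∎

## Appendix B. Proof of results in Section 3

### B.1 Proof of Theorem 3.1

Let $R_k=\|\theta_k-\bar\theta\|^2$ and $w=d^++\frac14g$. Since $\nabla f(x+d)-g=d-4w$, inequality (1) gives $\langle d,w\rangle\ge4\|w\|^2$. As $r=d-w+\frac14g$,

$$\langle r,w\rangle\ge3\|w\|^2+\tfrac14\langle g,w\rangle\ge2\|w\|^2-\tfrac1{64}D.$$

We have $A(\theta_k-\bar\theta)=r+w-\frac12m$. By (2) with $\eta=\frac12$ and the first inequality in (3),

$$\begin{aligned}
\tfrac D4(R_k-R_{k+1})&=\langle r,r+w-\tfrac12m\rangle-\tfrac1D\|A^*r\|^2\\
&\ge\langle r,w\rangle-\tfrac12\|r\|\|m\|+\tfrac7D\|r\|^2\|m\|^2\\
&\ge\langle r,w\rangle-\tfrac1{112}D\ \ge\ 2\|w\|^2-\tfrac1{32}D.
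\end{aligned}$$

Inequality (5) at $u=d^+$ gives $Dp_k\ge\frac18D-2\|w\|^2$. Therefore $p_k\ge\frac3{32}-\frac14(R_k-R_{k+1})$.

On the other hand, convexity of $f$ gives

$$F(u)\ge F(0)+\langle g,u\rangle+\tfrac32\|u\|^2. \tag{6}$$

Thus $\varphi_k-F(u)\le\frac16\|g\|^2+\frac32\|m\|^2\le\frac3{16}D$, so $-h_{z^k}(\hat\theta)\le\frac3{16}$ for every $\hat\theta$. Summing,

$$2\sum_{k=1}^Kp_k\ge\frac{3K}{16}-\frac{R_1}2\ge\sum_{k=1}^K-h_{z^k}(\hat\theta)-\frac12\|\theta_1-\bar\theta\|^2.$$

Together with $p_k\ge0$, this proves (4) for the modified $S$, and also for the original $S$ when $\theta_1=\bar\theta$. The rest of Appendix A.2 does not depend on $\eta$. ∎

### B.2 Proof of Theorem 3.2

Fix $N=200$ and $0<\varepsilon\le\frac14$. We let a second parameter $\delta>0$ tend to zero with $\varepsilon$ fixed. Constants in $O(1)$ do not depend on $\varepsilon$. Subscripts on $g,m,D,A,d,r$ indicate the iteration.

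**The function.** Let $c=(1+\varepsilon^2)/2$ and $W=\{(s,y)\in\mathbb R^2:y\ge1+\varepsilon|s|\}$. Let $H$ be a diagonal matrix of order $N+1$ with distinct diagonal entries in $[\frac12,1]$. On $\mathbb R^2\times\mathbb R^{N+1}$, define

$$f(v,\xi)=\tfrac12\|v\|^2-\tfrac c2\operatorname{dist}(v,W)^2+\tfrac12\langle\xi,H\xi\rangle.$$

Its gradient is $((1-c)v+c\,\Pi_Wv,\ H\xi)$, where $\Pi_W$ is the projection onto $W$. Projections onto convex sets are monotone and nonexpansive, so $f$ is $1$-smooth and $\frac13$-strongly convex. The origin is not optimal, since $\nabla f(0)=((0,c),0)$.

Start from $x^1=(0,\delta\mathbf 1)$ and $\beta_1=0$. At any point with $v=0$, if $d$ has $v$-component $a$, then $d^+$ has $v$-component

$$T(a)=\tfrac c4(a-\Pi_Wa).$$

**Building the oscillation.** Put $t=3/(2N\varepsilon)$. We will choose $P_1$ so that $d_k=(a_k,0)$ for $k\le N+1$, where

$$a_k=\big((-1)^k(2k-1)t,\ 4\big)\quad(k\le N),\qquad a_{N+1}=\big((-1)^{N+1}2Nt,\ 0\big).$$

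First run the iteration with these prescribed displacements. For $k\le N$ we have $a_k\in W$, so $d_k^+=(0,-\frac14H\xi^k)$. By smoothness, $F(d_k^+)\le F(0)-\frac18\|H\xi^k\|^2<\varphi_k$, and the lookahead is accepted. Thus

$$x^k=\big(0,\ \delta(I-\tfrac14H)^{k-1}\mathbf 1\big),\qquad k\le N+1.$$

By the Vandermonde determinant, $g_1,\dots,g_{N+1}$ are linearly independent. The prescribed displacements also determine $\theta_k-\theta_1$ through (2), without reference to $P_1$. We can therefore solve

$$-P_1g_k=d_k-A_k(\theta_k-\theta_1),\qquad k\le N+1,$$

for $P_1$. By induction, Algorithm 1 with this $P_1$ produces the prescribed displacements.

**The stall.** While the state remains $z^{N+1}$, the displacement obeys $d\mapsto d-2AA^*r/D$. This recursion depends continuously on $\delta\ge0$. At $\delta=0$, the $\xi$-component stays zero and the recursion is $a\mapsto2T(a)-a$.

Write $a=(s,y)$, $\sigma=1+\varepsilon|s|$ and $\rho=\sigma-y$. Suppose that $\sigma\in[3,4]$ and $y\in[-1,0]$, so $\rho\in[3,5]$. Since $|s|\ge2/\varepsilon>\varepsilon\rho$, the point $a$ projects onto a side of $W$, and

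$$T(a)=\tfrac\rho8(\varepsilon\operatorname{sign}s,\ -1),\qquad\|T(a)\|\ge\tfrac38>\tfrac23c.$$

By (6), the lookahead strictly increases the potential and is rejected. The next values satisfy

$$\sigma^+=\sigma-\tfrac14\varepsilon^2\rho\in[\sigma-\tfrac54\varepsilon^2,\ \sigma],\qquad y^+=-\tfrac14(\sigma+3y)\in[-1,0].$$

At $a_{N+1}$ we have $(\sigma,y)=(4,0)$. So at least $J=\lfloor4/(5\varepsilon^2)\rfloor$ consecutive lookaheads are rejected. These finitely many strict inequalities persist for small $\delta>0$. With $K=N+J$, we obtain $z^{N+1}=\dots=z^{K+1}$, and hence

$$\frac{f(x^{K+1})-f^\star}{f(x^1)-f^\star}\to1\qquad(\delta\to0). \tag{7}$$

**The benchmark.** As $\delta\to0$, we have $g_k\to\nabla f(0)$, $m_k\to0$, $D_k\to c^2$ and $A_kA_j^*/D_j\to I$. Also $r_j\to(a_j,0)$ for $j\le N$. Thus, for $k\le N+1$,

$$A_k\theta_1=d_k+2\sum_{j<k}\frac{A_kA_j^*r_j}{D_j}\to\Big(a_k+2\sum_{j<k}a_j,\ 0\Big).$$

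Since $\sum_{j<k}(-1)^j(2j-1)=(-1)^{k-1}(k-1)$, the $v$-component of this limit is $((-1)^kt,\ 8k-4)$ for $k\le N$ and $(0,8N)$ for $k=N+1$.

Take $\hat\theta=\big(P_1+(\frac14+\frac{8N}c)I,\ 0\big)$, so that $\|\theta_1-\hat\theta\|^2=O(1)$. The limit of $\|A_k\hat\theta+\frac14g_k\|^2$ is $t^2+O(1)$ for $k\le N$ and zero for $N<k\le K$. By (5) and $c\ge\frac12$,

$$\liminf_{\delta\to0}\sum_{k=1}^K-h_{z^k}(\hat\theta)\ge\frac J8-8Nt^2-O(1)\ge\Big(\frac1{10}-\frac{18}N\Big)\frac1{\varepsilon^2}-O(1)=\frac1{100\varepsilon^2}-O(1).$$

Given $M$, we can therefore fix $\varepsilon$ so that $S\ge1$ for all small $\delta$. We also have $S\le3K/16$ from Appendix B.1, and $V\ge\mu/8$ because $\Delta^2\le2\varphi_1/\mu$. The two benchmark bounds would then keep the ratio in (7) at most $(1+\mu/8)^{-1}$ and $(1-\mu/K)^K$, respectively. Both numbers are less than one and independent of $\delta$, so both bounds fail for small $\delta$. ∎
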